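# Lex Reductions of Recursive Programs Under Partial Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product of recursive programs can run on one stack if it interleaves its components in a *well-nested* way. Cheng and Farzan showed that, for well-matched visibly pushdown components and a visibly pushdown order, the lexicographically least well-nested interleavings form a visibly pushdown language. Their theorem assumes that all statements of distinct components commute. We prove it for *every* symmetric commutativity relation between distinct components, and so for components that share memory. The resulting nondeterministic automaton has polynomial size for each fixed number of components. We also characterize exactly when every interleaving is equivalent to a well-nested one. This property is coNP-complete, and it is decidable in polynomial time for each fixed number of components. Finally, it is decidable whether some order yields a reduction contained in a given visibly pushdown language, and a visibly pushdown order suffices whenever any order does.

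## 1 Introduction

A *reduction* of a concurrent program keeps a representative of each class of interleavings that differ only in the order of commuting statements. A good choice of representatives can greatly simplify a correctness proof. For iterative programs, a standard choice is the least interleaving under a lexicographic order, and the resulting reductions are regular when the order is finite-state [8, 9].

Recursion makes this harder, because each component has its own stack. Cheng and Farzan [6] restrict attention to the *well-nested shuffle*, whose interleavings can be executed on a single stack. Their main theorem says that the lex reduction of the well-nested shuffle under a visibly pushdown order is a visibly pushdown language. For $n$ components with $q$ states each, and an order with $q_A$ states, they obtain $O(q^nq_A\,n\,2^{|\Sigma|})$ states [6, §4.2]. For *uniform* orders they give a smaller, greedy construction [6, §4.3]. Both constructions assume *full commutativity* between components. This holds in hypersafety verification, but generally fails when components share a variable.

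To see the difficulty, consider two components with one run each:
$$P_1=\{\,(\,a\,)\,a\,\},\qquad P_2=\{\,[\,b\,b\,]\,\}.$$
Brackets are calls and returns. Suppose that $a$ and $b$ conflict, and that all other pairs from different components commute. Take an order that prefers "$($", and the well-nested interleaving
$$w=[\;b\;(\;a\;)\;a\;b\;].$$
The call "$($" commutes to the front of $w$. However, every equivalent word that starts with it has its brackets in the order $(\;[\;)\;]$, and is ill-nested. In the class of $(\,a\,)\,a\,[\,b\,b\,]$, starting with the same call is harmless. Whether a call can be scheduled thus depends on how later conflicts are resolved. The method of [6], which adjusts the order according to the calls already made, does not detect this.

Our first observation is that this dependence on the future is a reachability question. The relevant graph consists of the conflicts of the run, together with an edge from each return *back* to its call (Section 3). Our second observation is that all such questions about a run can be answered using only $O(n^5)$ conflicts at any point, regardless of the alphabet and the recursion depth. An automaton can guess these conflicts.

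This leads to our main contribution (Theorem 4.3). For well-matched visibly pushdown components, any symmetric commutativity relation between distinct components, and any visibly pushdown order, the lex reduction of the well-nested shuffle is recognized by a nondeterministic visibly pushdown automaton with $q^nq_A|\Sigma|^{\mathrm{poly}(n)}$ states. Calls and returns may themselves conflict with other components, and the order need not be uniform. The construction also lets us decide whether there is an order whose reduction is covered by a given proof automaton (Section 4.3).

With conflicts, some interleavings may have no well-nested equivalent. Cheng and Farzan give a sufficient condition that excludes this: all components are *tail-independent*, or all are *head-independent* [6, §5]. Our second contribution is a necessary and sufficient condition, and the complexity of checking it (Section 5). All proofs are in Appendix A.

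## 2 Background

### 2.1 Recursive Programs and Their Interleavings

A visibly pushdown alphabet is partitioned into *calls*, *returns*, and *internals*. A *visibly pushdown automaton* (VPA) pushes on calls, pops on returns, and leaves the stack alone on internals. VPAs are nondeterministic unless stated otherwise. They can be determinized and complemented, intersection is a product construction, and emptiness is decidable in polynomial time [1]. A word is *well-matched* if its calls and returns are balanced like parentheses.

Throughout, $\Sigma=\Sigma_1\uplus\dots\uplus\Sigma_n$, where $n\ge2$ and each $\Sigma_i$ is nonempty. Component $i$ is a language $P_i\subseteq\Sigma_i^*$ of well-matched words, given by a VPA.

**Definition 2.1 (Frames and Well-Nestedness).** An *interleaving* is a word over $\Sigma$ whose projection to each $\Sigma_i$ is well-matched. A *frame* is a pair of positions $(c,r)$ that are a matching call and return in one of these projections. We write $\bar c=r$, and also view the frame as the interval $[c,r]$. Frames $(c,r)$ and $(c',r')$ *cross* if $c<c'<r<r'$. An interleaving is *well-nested* if no two frames cross.

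In a well-nested interleaving, the frames are exactly the pairs matched by a single stack. Let $W$ be the set of well-nested interleavings. The *shuffle* $P_\parallel$ consists of the words whose projection to each $\Sigma_i$ is in $P_i$. The *well-nested shuffle* [6] is $P_{\bowtie}=P_\parallel\cap W$.

### 2.2 Commutativity, Orders, and Reductions

A *commutativity relation* is a symmetric relation $I\subseteq\bigcup_{i\ne j}\Sigma_i\times\Sigma_j$. It is *full* if equality holds. Two letters, or two positions carrying them, *conflict* if the letters are not related by $I$. We write $u\equiv_I v$ if $v$ arises from $u$ by swapping adjacent commuting letters.

A *schedule* of $w$ is an ordering of its positions that keeps every conflicting pair in its original order. The words equivalent to $w$ are exactly those spelled by its schedules [14]. Equivalent words have the same projections. A subset of $L$ is a *reduction* of $L$ if it meets every $\equiv_I$-class of $L$, and it is *minimal* if it meets each class once.

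**Definition 2.2 (Contextual Order [6]).** A *contextual order* $\prec$ assigns a strict total order $\prec_u$ on $\Sigma$ to each $u\in\Sigma^*$. It is a *visibly pushdown order* (VPO) if $\prec_u$ is determined by the state that some complete deterministic VPA reaches on $u$.

**Definition 2.3 (Lex Reduction [6]).** The word $uav$ is smaller than $ubv'$ if $a\prec_u b$. The language $\mathrm{red}_{I,\prec}(L)$ consists of the words of $L$ that have no smaller $\equiv_I$-equivalent word in $L$.

## 3 Well-Nested Scheduling Under Conflicts

Fix $w=w_1\cdots w_\ell\in W$. For $0\le p\le\ell$, the *cut* $p$ lies between positions $p$ and $p+1$. Define
$$\mathrm{Next}_w(p)=\{a\in\Sigma:\text{some }w'\in W\text{ with }w'\equiv_I w\text{ begins with }w_1\cdots w_p\,a\}.$$
Since equivalent words have the same projections, a word $w\in P_{\bowtie}$ belongs to $\mathrm{red}_{I,\prec}(P_{\bowtie})$ if and only if
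$$w_{p+1}\text{ is the }\prec_{w_1\cdots w_p}\text{-least letter of }\mathrm{Next}_w(p)\quad\text{for all }p<\ell.\tag{1}$$
The sets $\mathrm{Next}_w(p)$ depend on neither the order nor the programs. We describe them through a graph.

**Definition 3.1 (Conflict Graph).** The vertices of $\Gamma(w)$ are the positions of $w$. There is a *forward edge* $x\to y$ whenever $x<y$ conflict, and a *back edge* $r\to c$ for each frame $(c,r)$. A forward edge is *local* if its ends belong to one component, and *external* otherwise. The subgraph induced by the positions after $p$ is $\Gamma_p$.

An edge or frame *spans* cut $p$ if it has one end on each side. A return is *pending at $p$* if its frame spans $p$.

**Definition 3.2 (Blocked Candidates).** A position $e>p$ is a *candidate at $p$* if no position strictly between $p$ and $e$ conflicts with it. A candidate return is *blocked* if it is preceded by a return pending at $p$. A candidate call $e$ is *blocked* if $\Gamma_p$ contains

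- **(B1)** a path from a return pending at $p$ to $\bar e$, or
- **(B2)** a walk from $\bar e$ to $\bar e$ that starts with a forward edge.

Internal candidates are never blocked.

Each component has at most one candidate at $p$. Intuitively, if we schedule the call $e$ now, then everything that reaches $\bar e$ in $\Gamma_p$ must be executed within its frame. This is impossible for a pending return, and for a statement that must follow $\bar e$.

**Example 3.3.** For the word $w$ of Section 1, the candidates at cut $0$ are the two calls. The walk
$$)\to a\to b\to\,]\to[\,\to b\to a\to\,)$$
shows that "$($" is blocked.

**Proposition 3.4 (Next Letters).** *For $w\in W$, the set $\mathrm{Next}_w(p)$ consists of the letters of the unblocked candidates at $p$.*

## 4 Constructing the Reductions

### 4.1 Sparse Evidence for Blocking

To verify (1), an automaton must check that every candidate preferred to the actual next letter is blocked. It can guess a path as evidence for each blocked call. The obstacle is that unboundedly many such paths, belonging to nested frames, may span the same cut. We show that they can share almost all of their edges.

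For a set $E$ of external edges, let $\Gamma^E$ be $\Gamma(w)$ with all other external edges removed. Define *$E$-blocked* by using $\Gamma^E_p$ in (B1) and (B2). The candidates and the rule for returns stay the same. Call $E$ *sufficient* if, at every cut, every blocked candidate is $E$-blocked.

**Lemma 4.1 (Sparsity).** *Every $w\in W$ has a sufficient set $E$ such that each cut is spanned by at most*
$$K=n(2n^2+3)(n+1)(n+2)+n^2(n+1)$$
*edges of $E$.*

### 4.2 Visibly Pushdown Lex Reductions

An automaton can guess such a set $E$ and summarize reachability in $\Gamma^E$. A poor guess makes fewer candidates look blocked, so it can only make (1) harder to pass.

**Lemma 4.2 (Lookahead Automaton).** *From $\Sigma$ and $I$ one can construct, in time $|\Sigma|^{\mathrm{poly}(n)}$, a VPA $B$ that recognizes $W$ and a labelling $\lambda$ of its states by subsets of $\Sigma$, such that for every $w\in W$:*

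1. *every accepting run $b_0\cdots b_\ell$ on $w$ has $\lambda(b_p)\supseteq\mathrm{Next}_w(p)$ for all $p$;*
2. *some accepting run on $w$ has equality for all $p$.*

Running $B$ alongside the components and the order gives the main theorem.

**Theorem 4.3 (Lex Reduction Under Partial Commutativity).** *Let $P_1,\dots,P_n$ be well-matched languages over disjoint alphabets, given by VPAs with at most $q$ states. Let $I$ be any symmetric commutativity relation between distinct components, and let $\prec$ be a VPO with $q_A$ states. Then $\mathrm{red}_{I,\prec}(P_{\bowtie})$ is recognized by a VPA with at most*
$$q^n\,q_A\,|\Sigma|^{\mathrm{poly}(n)}$$
*states. For each fixed $n$, this VPA can be constructed in polynomial time.*

The exponent of $|\Sigma|$ has to grow with $n$, even under full commutativity and without recursion.

**Proposition 4.4.** *For all $n\ge2$ and $m\ge1$, there is an instance with full commutativity, $q=1$, $q_A\le nm$, and $|\Sigma|\le2nm$, for which every VPA recognizing the lex reduction has at least $m^{n-1}$ states.*

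### 4.3 Finding an Order

Suppose that a VPA $\Pi$ accepts the runs that a candidate proof shows to be correct. Enumerating VPOs will find one whose reduction is covered by $\Pi$, if there is one. Because $B$ is independent of the order, we obtain a decision procedure, and it ranges over all contextual orders.

**Theorem 4.5 (Order Synthesis).** *Given $P_1,\dots,P_n$ and $I$ as in Theorem 4.3, and a VPA $\Pi$, it is decidable whether some contextual order $\prec$ satisfies $\mathrm{red}_{I,\prec}(P_{\bowtie})\subseteq\mathcal L(\Pi)$. If one does, then a VPO does, and such a VPO can be computed.*

## 5 Deciding Soundness of the Well-Nested Shuffle

Call $P_{\bowtie}$ *sound* if it is a reduction of $P_\parallel$. In that case, each language in Theorem 4.3 is a minimal reduction of $P_\parallel$. It then satisfies the same Hoare triples as $P_\parallel$, provided the pairs in $I$ commute semantically. If $P_{\bowtie}$ is unsound, then no well-nested language is a reduction of $P_\parallel$.

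For positions of any interleaving, write $x\sqsubset y$ if a nonempty path of forward edges leads from $x$ to $y$.

**Definition 5.1 (Knot).** For frames $F=(c_F,r_F)$ and $G=(c_G,r_G)$, write $F\Rightarrow G$ if $c_F\sqsubset r_G$. Say that $G$ *pins* $F$ if $c_G\sqsubset c_F$ or $r_F\sqsubset r_G$. A *knot* is a nonempty set $S$ of frames such that the graph $(S,\Rightarrow)$ is strongly connected and every member of $S$ is pinned by a member of $S$.

In a well-nested schedule, strong connectivity forces one member of $S$ to enclose the others. A pinned frame cannot do so.

**Example 5.2.** Take the commutativity relation of Section 1. The two frames of $(\,a\,b\,[\,b\,a\,)\,a\,b\,]$ form a knot.

Now let $P_1$ contain all well-matched words over "$($", "$)$", and $a$, and let $P_2=\{[\,b\,]\}^*$. Here $P_{\bowtie}$ is sound, since each pair of square brackets can be moved next to its $b$. The criterion of [6] does not apply, because the run $(a)(a)$ violates both tail- and head-independence.

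**Theorem 5.3 (Characterization of Soundness).** *An interleaving is equivalent to a well-nested one if and only if it has no knot. Hence $P_{\bowtie}$ is sound if and only if no word of $P_\parallel$ has a knot.*

To search for knots, we keep only the relevant part of a run. A *pattern* is a word $v$ with a set of *arcs*. An arc pairs a call position with a later return position of the same component, and distinct arcs have distinct endpoints. The pattern is *realizable* if, for each $i$, its projection to $\Sigma_i$ embeds as a subsequence of a word of $P_i$ so that arcs map to frames.

The conflict graph and Definition 5.1 apply to patterns, with arcs in place of frames. A pattern is *bad* if it is realizable and the set of all its arcs is a knot.

**Lemma 5.4 (Small Patterns).** *$P_{\bowtie}$ is unsound if and only if a bad pattern exists. In that case there is one with $M$ arcs and length at most $7nM$, where $M\le n2^{n+1}$ and $M=O(n|\Sigma|^2)$.*

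**Theorem 5.5 (Complexity of Soundness).** *Given VPAs for well-matched $P_1,\dots,P_n$ over disjoint alphabets and a commutativity relation $I$, deciding whether $P_{\bowtie}$ is a reduction of $P_\parallel$ is coNP-complete. Hardness holds even if all $P_i$ are finite and all calls and returns commute with the other components. For each fixed $n$, the problem is in polynomial time.*

## 6 Discussion and Limitations

**Size of the construction.** Our proof gives the factor $2^{O(n^{10})}|\Sigma|^{O(n^5)}$ in Theorem 4.3, while Proposition 4.4 only forces an exponent linear in $n$. The factor is asymptotically smaller than $2^{|\Sigma|}$ for fixed $n$, but need not be when $n$ grows. Under full commutativity and a uniform order, the greedy construction of [6] remains smaller. We have not implemented ours.

**Syntactic soundness.** Theorems 5.3 and 5.5 concern all syntactic interleavings. A knot may occur only in runs that are infeasible because of data or locks. The well-nested shuffle may then preserve correctness without being a reduction.

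## 7 Related Work

The closest work is that of Cheng and Farzan [6]. The program model, the well-nested shuffle and its product automaton, and VPOs are theirs. Theorem 4.3 removes their full commutativity assumption, and Theorem 5.3 gives an exact form of their sufficient condition for soundness.

**Lexicographic Reductions.** Regularity of lexicographic normal forms goes back to Anisimov and Knuth [2], and sleep sets [12] give an operational construction. For iterative programs, Farzan and Vandikas [9] and Farzan, Klumpp, and Podelski [8] treat contextual orders under partial commutativity. These constructions rely on closure of the language under commutation, which $P_{\bowtie}$ lacks. The idea of searching for an order against a fixed proof is from [9], and Theorem 4.5 is its counterpart for recursive programs. Our reachability summaries follow the usual pattern of procedure summaries [16].

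**Checking Soundness.** Enea, Farzan, and Klumpp [7] decide soundness of atomic blocks and rendezvous points in parameterized programs given by control flow graphs. They obtain polynomial time without synchronization and coNP-hardness with locks. Our back edges resemble their reversed program order within atomic blocks, and both are related to conflict graphs for serializability [15]. Unlike atomic blocks, frames may enclose one another, so a cycle alone is not an obstruction. Gangamreddypalli, Enea, and Qadeer [11] give mover-based reduction rules for programs with recursive procedures.

**Single-Stack Interleavings.** Heußner et al. [13] reorder runs of restricted communicating pushdown systems so that one stack suffices. Barloy, Cadilhac, and Ockerlund [3] study which regular schedules make the shuffle of context-free languages context-free.

## A Proofs

### Proof of Proposition 3.4

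Equal letters conflict, so a schedule whose word begins with $w_1\cdots w_p$ begins with the positions $1,\dots,p$. We show that a well-nested schedule beginning with $1,\dots,p,e$ exists exactly when $e$ is an unblocked candidate.

*Necessity.* Given such a schedule, $e$ is clearly a candidate.

Suppose that $e$ is a return and that $r<e$ is pending at $p$. Both frames span $p$, so in $w$ the frame of $r$ lies inside that of $e$. Scheduling $e$ before $r$ makes them cross, a contradiction.

Suppose that $e$ is a call, and let $X$ be the block of the schedule from $e$ to $\bar e$. By well-nestedness, $X$ contains both ends or neither end of each frame. In particular, it contains no return pending at $p$. Since $X$ directly follows $1,\dots,p$, it is closed under predecessors in $\Gamma_p$, along both kinds of edges. So it contains every position that reaches $\bar e$ in $\Gamma_p$. It contains no forward successor of $\bar e$. Hence neither (B1) nor (B2) holds.

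*Sufficiency.* Let $e$ be an unblocked candidate. If $e$ is internal, move it to just after $p$. If $e$ is a return, the positions between $p$ and $e$ lie inside its frame and include no return pending at $p$. They form a well-matched factor, so moving $e$ before them creates no crossing.

If $e$ is a call, let $X$ be the set of positions that reach $\bar e$ in $\Gamma_p$. It includes $e$ and $\bar e$. Consider the ordering
$$1,\dots,p,\quad e,\quad X\setminus\{e,\bar e\},\quad\bar e,\quad\text{the remaining positions},$$
where both sets are listed in their original order. This is a schedule: $X$ is closed under predecessors in $\Gamma_p$, the candidate $e$ has no forward predecessor there, and $\bar e$ has no forward successor in $X$ because (B2) fails.

If a call is in $X$, so is its return, by the back edge. If a return is in $X$, it is not pending because (B1) fails, so its call is in $X$ by a local edge. Thus $X$ is a contiguous block of the schedule that splits no frame and is enclosed by $(e,\bar e)$. The other frames inside $X$ keep their relative order, and so do those outside. No two frames cross. ∎

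### Proof of Lemma 4.1

We use three facts about a well-nested word.

- **(F1)** A walk in $\Gamma_p$ from a return $r$ pending at $p$ stays in positions $\ge r$. A back edge leaving this range would belong to a frame that crosses the frame of $r$.
- **(F2)** No back edge has exactly one end in the interval of a frame.
- **(F3)** A shortest path in an induced subgraph of $\Gamma^E$ has at most $n+1$ forward edges spanning any given cut.

For (F3), suppose the path uses two back edges of one component that span the cut. Their frames are nested. If the outer one is used first, the local edge between the two calls shortens the path. Otherwise, the local edge between the two returns does. So at most $n$ back edges span the cut, and forward and backward crossings alternate.

The set of all external edges is sufficient. Let $E$ be an inclusion-minimal sufficient set. We show that it satisfies the bound.

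*Step 1: Certificates.* For each call $e$, choose at most $n+1$ walks in $\Gamma^E$, called its *certificates*.

- For each component $j$, consider the returns of component $j$ that witness (B1) for $e$ in $\Gamma^E_p$, at some cut $p$ where $e$ is a candidate. If there are any, let $r$ be the last, and choose a shortest path from $r$ to $\bar e$ in the corresponding $\Gamma^E_p$. By (F1), the path stays in positions $\ge r$. Also $r<e$, since $e<r<\bar e$ would give a crossing.
- If (B2) holds in $\Gamma^E_p$ at some cut where $e$ is a candidate, take the largest such $p$. Choose a witnessing walk that consists of a forward edge followed by a shortest path.

By (F3), a certificate has at most $n+2$ forward edges spanning any cut.

A set $E'\subseteq E$ is sufficient if each certificate can be replaced by a walk in $\Gamma^{E'}$ that has the same endpoints, goes no further left, and starts with a forward edge. Indeed, an earlier return of component $j$ reaches $r$ by a local edge, and a walk witnessing (B2) remains available at smaller cuts.

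Let $b(e)$ be the last position before $e$ in the component of $e$, or $0$ if there is none. Let $H(e)$ be the outermost frame that contains $e$ and starts after $b(e)$. This may be the frame of $e$ itself. If $e$ is a candidate at $p$, then $p\ge b(e)$. By the choice of $H(e)$, no back edge of $\Gamma_{b(e)}$ spans the cut just after $H(e)$. Hence all certificates of $e$ lie in the interval
$$J(e)=(\,b(e),\ \max H(e)\,].$$

*Step 2: The calls relevant to one cut.* Fix a cut $s$ and a component $i$. Consider the calls $e$ of component $i$ that have a certificate with an edge spanning $s$. They satisfy $b(e)<s<\max H(e)$. At most one of them lies after $s$; call it *exceptional*.

List the others as $e_1>\dots>e_m$, and put $H_t=H(e_t)$. All $H_t$ span $s$, so they are nested. Since $\min H_{t+1}\le e_{t+1}\le b(e_t)<\min H_t$, we have
$$H_t\subseteq J(e_t)\subseteq H_{t+1},\qquad\text{and }e_{t+1}\text{ lies to the left of }H_t.\tag{2}$$

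For a frame $H$, let $T(H)$ be the set of pairs $(j,k)$ such that some path of $\Gamma^E$ inside $H$ leads from a position of component $j$ to one of component $k$. Paths of length zero are allowed. The chain $T(H_1)\subseteq\dots\subseteq T(H_m)$ increases strictly at most $n^2$ times. Call $e_t$ *stable* if $1<t<m$ and $T(H_{t-1})=T(H_{t+1})$. At most $2n^2+2$ of the $e_t$ are unstable.

*Step 3: Marking.* For every component, mark the edges of $E$ that span $s$ and lie on a certificate of an unstable or exceptional call.

Next, consider each pair $(j,k)$ that belongs to $T(H)$ for some frame $H$ spanning $s$. In the innermost such frame, choose a shortest witnessing path, the *connector* of $(j,k)$. Mark its edges that belong to $E$ and span $s$.

At most $K$ edges are marked in total. Let $E'$ be $E$ without the unmarked edges that span $s$. All connectors lie in $\Gamma^{E'}$.

*Step 4: Rerouting.* Only certificates of stable calls can have lost an edge. Take a certificate of a stable $e_t$, and put $H=H_{t-1}$. By (2) and (F2), its endpoints lie outside $H$. Split it at all its vertices outside $H$.

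Consider a piece, from $x$ to $y$, that has lost an edge. Then $x$ lies to the left of $H$ and $y$ to the right. If the piece is a single edge, this holds because it is a forward edge spanning $s$. Otherwise, it holds because the piece enters and leaves $H$ by forward edges, by (F2).

Let $j$ and $k$ be the components of $x$ and $y$. The piece lies in $J(e_t)\subseteq H_{t+1}$, so $(j,k)\in T(H_{t+1})=T(H)$. The connector of $(j,k)$ therefore lies inside $H$. Replace the piece by a local edge from $x$ to the start of the connector, the connector itself, and a local edge to $y$. The new piece starts with a forward edge and does not go left of $x$.

By Step 1, $E'$ is sufficient. Minimality gives $E'=E$, so at most $K$ edges of $E$ span $s$. ∎

### Proof of Lemma 4.2

*Step 1: Encoding the edges.* An edge spans an interval of cuts. If at most $K$ edges of $E$ span each cut, greedy interval colouring assigns each edge one of $K$ *channels*, so that edges spanning a common cut get different channels. Annotate each position $x$ with the sets $\mathrm{In}(x)$ and $\mathrm{Out}(x)$ of channels of the edges that end and start there.

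An annotation is *valid* if, on each channel, starts and ends alternate and pair up into external edges. At a single position, ends are processed first. A finite automaton with $(|\Sigma|+1)^K$ states checks validity by remembering the source letter of each open channel. Every valid annotation defines a set $E$ of external edges.

*Step 2: A graph with small interfaces.* Fix $w\in W$ and a valid annotation. A *wire* is a channel or a component index. The graph $D$ has a vertex $(\omega,p)$ for each wire $\omega$ and cut $p$, and vertices $x^-,x^+$ for each position $x$. The *gadget* of a position $x$ of component $i$ consists of these edges:

- $(i,x-1)\to x^-\to x^+\to(i,x)$;
- $(\kappa,x-1)\to x^-$ for $\kappa\in\mathrm{In}(x)$, and $x^+\to(\kappa,x)$ for $\kappa\in\mathrm{Out}(x)$;
- $(\omega,x-1)\to(\omega,x)$ for every component index $\omega$, and every channel $\omega\notin\mathrm{In}(x)\cup\mathrm{Out}(x)$.

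In addition, $D$ has an edge $r^-\to c^-$ for each frame $(c,r)$. Let $D_p$ be the subgraph on the cuts $\ge p$ and the positions $>p$.

There is a path from $x^+$ to $y^-$ through wire vertices alone exactly when $x\to y$ is local or belongs to $E$. So (B1) holds in $\Gamma_p^E$ exactly when $\bar e^{\,-}$ is reachable in $D_p$ from $r^-$ for some return $r$ pending at $p$. Similarly, (B2) holds exactly when $\bar e^{\,+}$ reaches $\bar e^{\,-}$ in $D_p$.

*Step 3: Summaries.* Let $p^*$ be the cut just before the first return pending at $p$, or $\ell$ if there is none. The vertices *named at $p$* are the wire vertices of the cuts $p$ and $p^*$, and the vertices $\bar e^{\,-},\bar e^{\,+}$ for each candidate call $e$. They are referred to by wire or by component, so there are $O(K+n)$ names. The *summary* $\sigma(p)$ records:

- for each component, whether it has a candidate $e$ and, if so, its letter and which of $e\le p^*$, $e=p^*+1$, $e>p^*+1$ holds;
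- the reachability relation of $D_p$ on the named vertices;
- which named vertices are reachable in $D_p$ from a return pending at $p$.

There are at most $(3|\Sigma|+1)^n\,2^{O((K+n)^2)}$ summaries. A candidate return is blocked exactly when $e>p^*+1$. Together with Step 2, this shows that $\sigma(p)$ determines the letters of the candidates that are not $E$-blocked.

*Step 4: Computing summaries from right to left.* The summary $\sigma(\ell)$ is a constant. For $p<\ell$, let $x=p+1$. The candidates at $p$ are $x$ and those candidates at cut $x$ that do not conflict with position $x$.

Suppose that $x$ is an internal or a return. Then $D_p$ is the union of $D_x$ and the gadget of $x$, and these share only the wire vertices of cut $x$. If $x$ is internal, then $p^*=x^*$ and the pending returns are unchanged. If $x$ is a return, then $p^*=p$ and $x$ is one more pending return. In both cases, a transitive closure computes $\sigma(p)$ from $\sigma(x)$ and the annotated letter at $x$.

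Suppose that $x$ is a call with return $r$. Then $x^*=r-1$ and $p^*=r^*$. The graph $D_p$ consists of:

- the gadgets of $x$ and $r$, and the edge $r^-\to x^-$;
- the *body*, which is the part of $D$ from cut $x$ to cut $r-1$;
- the graph $D_r$.

These three parts meet only in the wire vertices of the cuts $x$, $r-1$, and $r$. No edge of $D_x$ enters the body from outside. So $\sigma(x)$ gives reachability *within the body* among the named vertices that lie in it.

A candidate at $p$ other than $x$ either lies in the body, or lies after $r$ and is also a candidate at cut $r$. The summary $\sigma(x)$ tells which. Hence every vertex named at $p$ lies in one of the two gadgets, or is a body vertex named at $x$, or is named at $r$. A transitive closure gives reachability among these vertices. Finally, the returns pending at $p$ are those pending at $r$, and by (F1) they reach the same vertices in $D_p$ as in $D_r$. Thus $\sigma(p)$ is computable from $\sigma(x)$, $\sigma(r)$, and the annotated letters at $x$ and $r$.

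*Step 5: The automaton.* The VPA $B$ guesses an annotation and checks its validity. It checks membership in $W$ by pushing the component of each call, comparing it at the return, and maintaining a bit that says whether the stack is empty.

Its state also holds a guessed summary. On an internal or a return, $B$ checks the rule of Step 4 between the source and target summaries. On a call, it guesses the annotated letter at the matching return $r$ and the summary $\sigma(r)$, checks the rule for calls, and pushes both guesses. It verifies them when it reads $r$. Acceptance requires the constant summary of the last cut.

By downward induction on $p$, the summaries along an accepting run are the true summaries for the guessed annotation. Conversely, each valid annotation of a word of $W$ gives an accepting run.

Let $\lambda$ give the letters of the candidates that are not $E$-blocked according to the summary. An $E$-blocked candidate is blocked, so Proposition 3.4 gives property 1. The set $E$ of Lemma 4.1 gives property 2. The size of $B$ and the time to build it are $2^{O((K+n)^2)}|\Sigma|^{O(K+n)}$. This is $|\Sigma|^{\mathrm{poly}(n)}$, as $|\Sigma|\ge2$. ∎

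### Proof of Theorem 4.3

Let $A$ represent $\prec$. A state of the product consists of a state of each component VPA, a state of $A$, and a state $b$ of $B$. A letter of $\Sigma_i$ advances $A$, $B$, and the $i$-th component. A call pushes the triple of their stack symbols, and a return pops it. Since $B$ accepts only words of $W$, in an accepting run each component pops the symbol that it pushed at its own matching call. This product therefore recognizes $P_{\bowtie}$.

Keep only the transitions whose letter is the least element of $\lambda(b)$ under the order attached to the current state of $A$. If $w$ is still accepted, then $w_{p+1}\in\mathrm{Next}_w(p)\subseteq\lambda(b_p)$ for all $p<\ell$, so (1) holds. Conversely, if $w\in P_{\bowtie}$ satisfies (1), the run from property 2 of Lemma 4.2 passes every test. The bounds follow from Lemma 4.2. ∎

### Proof of Proposition 4.4

All letters are internal, and $P_i=\Sigma_i^*$. For $2\le i\le n$, let $\Sigma_i=\{a_{i,1},\dots,a_{i,m}\}$. Let $\Sigma_1$ consist of $\#$ and one letter $s_{i,t}$ for each $a_{i,t}$.

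The order depends only on the last letter read. After $s_{i,t}$, the letters $a_{i,t'}$ with $t'\ne t$ come first, then $\Sigma_1$, then all others. In every other context, $\Sigma_1<\dots<\Sigma_n$. For $\mathbf t=(t_2,\dots,t_n)$, put
$$u_{\mathbf t}=s_{2,t_2}\#\cdots s_{n,t_n}\#,\qquad v_{\mathbf t}=a_{2,t_2}\cdots a_{n,t_n}.$$
By (1), $u_{\mathbf t}v_{\mathbf t'}$ is in the reduction exactly when $\mathbf t=\mathbf t'$. The stack is unused, so accepting runs on the $m^{n-1}$ words $u_{\mathbf t}v_{\mathbf t}$ must be in pairwise distinct states after $u_{\mathbf t}$. ∎

### Proof of Theorem 4.5

Consider letters $(o,a)$, where $o$ is a total order on $\Sigma$ and the type of the letter is that of $a\in\Sigma$. Let $Z$ consist of the words $(o_1,w_1)\cdots(o_\ell,w_\ell)$ such that $w\in P_{\bowtie}\setminus\mathcal L(\Pi)$ and each $w_{p+1}$ is $o_{p+1}$-least in $\mathrm{Next}_w(p)$. To recognize $Z$, use the product from Theorem 4.3 with the order read from the input, and intersect with the complement of $\Pi$. Let $N$ be a complete deterministic VPA for $Z$.

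Two players move on the configurations of $N$. In each round the scheduler picks $o$, the opponent picks $a$, and $N$ reads $(o,a)$. The opponent wins if an accepting state is ever visited. Strategies of the scheduler from the initial configuration amount to contextual orders. An order $\prec$ wins exactly when $\mathrm{red}_{I,\prec}(P_{\bowtie})\subseteq\mathcal L(\Pi)$.

We use the following result [4, 5]. In a pushdown reachability game with a regular set of target configurations, for each control state, the set of stack contents from which a given player wins is regular and computable. Testing the initial configuration decides the problem.

Suppose the scheduler wins. For each state of $N$ and each $o$, consider the stacks from which playing $o$ leads, for every $a$, to a configuration winning for the scheduler. This set is effectively regular, since one move changes only the top of the stack. Take a single deterministic finite automaton that reads stacks from the bottom and whose state determines membership in all these sets.

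Extend $N$ to keep this automaton's state on the current stack in its control, saving the old value at each push and restoring it at each pop. Label each extended state with an order that keeps the play in the winning region, or with any order if there is none. This complete deterministic VPA represents a winning VPO. ∎

### Proof of Theorem 5.3

Suppose there is a well-nested schedule, and let $S$ be a nonempty strongly connected set of frames. Let $F\in S$ be the frame whose call is scheduled first. Every other member of $S$ is scheduled inside $F$ or entirely after it. A frame scheduled after $F$ has no $\Rightarrow$-edge to $F$ or to a frame inside $F$. By strong connectivity, all other members are inside $F$. None of them pins $F$, so $S$ is not a knot.

Conversely, suppose there is no knot. We show by induction that, for each set $S$ of frames, the endpoints of $S$ have a linear order that extends $\sqsubset$ and has no crossing. The empty case is trivial.

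If $S$ is not strongly connected, partition it into nonempty sets $S_1,S_2$ with no edge from $S_2$ to $S_1$. No endpoint of $G\in S_2$ is $\sqsubset$-below an endpoint of $F\in S_1$, since that would give $c_G\sqsubset r_F$. Concatenate the orders for $S_1$ and $S_2$.

If $S$ is strongly connected, then some $F\in S$ is pinned by no member of $S$. So $c_F$ is $\sqsubset$-minimal and $r_F$ is $\sqsubset$-maximal among the endpoints. Place the order for $S\setminus\{F\}$ between them.

Apply this to the set of all frames. The union of the resulting order with $\sqsubset$ is acyclic, because by transitivity of $\sqsubset$ a cycle would give a cycle in the order on endpoints. Any linear extension of the union is a well-nested schedule. ∎

### Proof of Lemma 5.4

A word of $P_\parallel$ with a knot is a bad pattern, with the knot as its set of arcs. Conversely, given a bad pattern, insert the missing letters of the realizing runs to obtain a word of $P_\parallel$. Arcs become frames and $\sqsubset$ only grows, so the knot persists. Theorem 5.3 gives the first claim.

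Now take a bad pattern $(v,S)$ with the least number $M$ of arcs. No proper subset of $S$ is a knot. We write SCC for a strongly connected component of a graph.

*Step 1: Terminals.* Arcs of one component do not cross, by realizability. Nor are they nested. If $G$ lay inside $F$ in the same component, then $F$ would inherit every incoming and outgoing $\Rightarrow$-edge of $G$, and would pin every arc that $G$ pins. Then $S\setminus\{G\}$ would be a knot. So arcs of one component are disjoint intervals, and any two of them pin each other.

For each component $i$ that has arcs, let $F_i$ be its first arc, and let $G_i\in S$ pin $F_i$. These at most $2n$ arcs are the *terminals*. Any strongly connected set of arcs containing the terminals is a knot, since $F_i$ pins the later arcs of its component.

*Step 2: The bound $M\le n2^{n+1}$.* Let $X_1\Rightarrow\dots\Rightarrow X_m$ be a shortest path between two arcs of $S$, and suppose $m>2^n$. For each prefix of length $0,\dots,2^n$, record the parity of the number of arcs from each component. Two records agree. So some nonempty block of consecutive arcs, not including $X_m$, contains an even number of arcs from each component.

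Let $X_a,X_b$, with $a<b$, be arcs of this block from the same component. Then $X_b$ lies to the left of $X_a$, since otherwise $X_a\Rightarrow X_{b+1}$ would shorten the path. So $X_b\Rightarrow X_a$, and both lie in one SCC of the graph induced by the block. In any such SCC, every arc is therefore pinned by another arc of its own component. This SCC is a smaller knot, a contradiction.

Thus shortest paths have at most $2^n$ arcs. Joining the terminals in a cycle by shortest paths gives a knot with at most $2n\cdot2^n$ arcs, and this knot must be $S$.

*Step 3: Protected positions.* Splitting a path of $\Gamma(v)$ at its back edges shows that the arcs lying in one SCC of $\Gamma(v)$ are strongly connected under $\Rightarrow$. Conversely, all endpoints of $S$ lie in one SCC $C$ of $\Gamma(v)$.

Fix a component $j$ that has arcs. Let $z_0$ and $z_1$ be its first and last positions in $C$. Choose the following *auxiliary paths*:

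- For each terminal, a path in $C$ from its call to component $j$, and a path in $C$ from component $j$ to its call. Each contains only one position of component $j$.
- For each $F_i$, a shortest forward path witnessing that $G_i$ pins $F_i$. A shortest forward path has at most two positions in each component.

These paths use no back edge of component $j$. A position of component $j$ is *protected* if it lies on an auxiliary path, is an endpoint of a terminal, or is $z_0$ or $z_1$. There are at most $12n$ protected positions.

Suppose we modify component $j$ of the pattern so that:

- (a) the pattern stays realizable;
- (b) the protected positions and the terminals remain, and $F_j$ is still the first arc of component $j$;
- (c) $z_1$ still reaches $z_0$.

Then the remaining positions of component $j$ in $[z_0,z_1]$ lie in one SCC. By the auxiliary paths, this SCC contains all terminals, and each $G_i$ still pins $F_i$. Keeping only the arcs in this SCC gives a bad pattern. By the choice of $M$, no such modification can decrease the number of arcs.

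*Step 4: The bound $M=O(n|\Sigma|^2)$.* Let $\pi$ be a shortest path from $z_1$ to $z_0$ in $\Gamma(v)$. Since no local edge shortens it:

> $(*)$ If $\pi$ visits $x$ and later $y$, both in component $j$ and not consecutive on $\pi$, then $y<x$.

Let $A_1,\dots,A_m$, with $A_s=(c_s,r_s)$, be the arcs of component $j$ whose back edges $\pi$ uses, in the order of use. By $(*)$, they occur in $v$ from right to left. Every other arc of component $j$ is a terminal, since otherwise dropping it would contradict Step 3.

Let $x_s$ be the successor of $c_s$ on $\pi$ if that successor exists and is in component $j$. Otherwise let $x_s=c_s$. Then $c_s\le x_s<r_s$, by $(*)$. The *type* of $A_s$ consists of the letters at $c_s$ and $x_s$, and whether $c_s=x_s$. There are at most $2|\Sigma_j|^2$ types.

Suppose that $s<t$, that $A_s$ and $A_t$ have the same type, and that $[c_t,r_s]$ contains no protected position. Replace all arcs of component $j$ inside $[c_t,r_s]$ by the single arc $(c_t,r_s)$. Delete all positions of component $j$ in $[c_t,x_s]$ except $c_t$ and $x_t$. This decreases the number of arcs, and it satisfies (b).

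For (a), map $c_t$ and $x_t$ to the former images of $c_s$ and $x_s$, and keep the rest of the embedding. Letters and order are preserved, and the new arc maps to the former image of $A_s$.

For (c), the positions of component $j$ that $\pi$ visits up to and including $r_s$ are greater than $x_s$, by $(*)$. Those it visits after $c_t$, other than $x_t$, are less than $c_t$. The arcs of component $j$ used by these two parts of $\pi$ lie outside $[c_t,r_s]$. So both parts survive, and the new back edge $r_s\to c_t$ joins them.

This contradicts Step 3, so no such $s$ and $t$ exist. At most $12n$ of the $A_s$ contain a protected position. The others lie in the at most $12n+1$ gaps left by the protected positions, with at most one arc of each type in each gap. Thus component $j$ has $O(n|\Sigma_j|^2)$ arcs. Summing over $j$ gives $M=O(n|\Sigma|^2)$.

*Step 5: Length.* An in-tree and an out-tree with a common root witness strong connectivity of $S$ using at most $2M$ edges. The pinning condition needs $M$ more instances of $\sqsubset$. Each of these instances is witnessed by a forward path with at most $2n$ positions. Keep only those positions and the endpoints of arcs. The result is a bad pattern of length at most $6nM+2M\le7nM$. ∎

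### Proof of Theorem 5.5

*Upper bounds.* Whether the arcs of a pattern form a knot can be checked in polynomial time. The same holds for realizability. For component $i$, a VPA guesses an embedding of the projected pattern and keeps its progress in the state. It pushes the name of an arc at that arc's call, and a blank at every other call. It must pop that name at the arc's return, and a blank at every other return. Intersect this VPA with $P_i$ and test emptiness.

By Lemma 5.4, unsoundness is witnessed by a bad pattern of length $O(n^2|\Sigma|^2)$. So soundness is in coNP. For fixed $n$, the same lemma bounds the length by a constant, and there are only polynomially many patterns to try.

*Hardness.* The following problem is NP-complete [10]: given a loop-free directed graph and distinct vertices $s_1,t_1,s_2,t_2$, are there vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?

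For $k=1,2$, add a dangling edge $g_k$ entering $s_k$ and a dangling edge $h_k$ leaving $t_k$. We use internal letters $u$, $u'$, $\mathsf{in}^k_f$, and $\mathsf{out}^k_f$, where $f$ is an edge and $k\in\{1,2\}$ is a *colour*. Each vertex $z$ gets a component. Its runs are the empty word and all words $\mathsf{in}^k_f\,\mathsf{out}^k_{f'}$ with $f$ entering $z$ and $f'$ leaving $z$. There are two more components:
$$P_1=\{\,(\ u\ \mathsf{in}^1_{h_1}\ )\ \mathsf{out}^2_{g_2}\,\},\qquad P_2=\{\,u'\ [\ \mathsf{out}^1_{g_1}\ \mathsf{in}^2_{h_2}\ ]\,\}.$$
The only conflicts between components are $u$ with $u'$, and $\mathsf{out}^k_f$ with $\mathsf{in}^k_f$.

Each word of $P_\parallel$ has two frames: $F$ in component 1 and $G$ in component 2. No frame pins itself, and nothing is $\sqsubset$-below $c_F$. So there is a knot exactly when
$$c_F\sqsubset c_G\sqsubset r_F\sqsubset r_G.\tag{3}$$

Suppose that disjoint paths exist. Let $\rho_k$ concatenate the runs of colour $k$ along the $k$-th path, and let all other vertices use the empty run. Then
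$$(\ u\ u'\ [\ \mathsf{out}^1_{g_1}\ \rho_1\ \mathsf{in}^1_{h_1}\ )\ \mathsf{out}^2_{g_2}\ \rho_2\ \mathsf{in}^2_{h_2}\ ]$$
is in $P_\parallel$ and satisfies (3).

Conversely, suppose a word of $P_\parallel$ satisfies (3). Each position lies on at most one external edge. So a forward path that passes through a vertex component enters at its first letter and leaves at its second. A forward path through vertex components therefore follows edges of the input graph and keeps one colour.

The path witnessing $c_G\sqsubset r_F$ has a segment from component 2 to component 1 whose interior lies in vertex components. The segment starts after $c_G$ and ends before $r_F$, so it ends at $\mathsf{in}^1_{h_1}$. It has colour 1, and hence starts at $\mathsf{out}^1_{g_1}$. This gives a path from $s_1$ to $t_1$ through vertices whose runs have colour 1.

Likewise, $r_F\sqsubset r_G$ gives a segment that starts at $\mathsf{out}^2_{g_2}$, has colour 2, and ends at $\mathsf{in}^2_{h_2}$. This gives a path from $s_2$ to $t_2$ through vertices whose runs have colour 2. Each vertex contributes only one run, so the two paths are disjoint.

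By Theorem 5.3, $P_{\bowtie}$ is unsound exactly when the disjoint paths exist. ∎
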